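\documentclass[3p,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\diag}{\mathop{\mathrm{diag}}}
\newcommand{\cov}{\mathop{\mathrm{cov}}}
\newcommand{\sgn}{\mathop{\mathrm{sgn}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{lemmaA}{Lemma A}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{A second-moment proof of asymptotic normality in weighted quantile regression for longitudinal data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Weighting by a within-subject correlation matrix can make quantile regression more efficient, but the resulting estimating function is discontinuous and no longer comes from a convex loss. Lu and Fan stated that its root, and the root of its smoothed version, are $\sqrt m$-consistent and asymptotically normal as the number $m$ of subjects grows. We give a short, self-contained proof. Adding the sign of each weight as an artificial covariate makes the estimating function monotone along a cone. A large fluctuation at one point then persists on a whole sector, and a single variance calculation rules this out at all points and scales together. Consistency, the rate, the normal limit and the effect of smoothing all follow from this one bound. No covering, chaining, symmetrization or exponential inequality is needed.
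\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec1}

In a longitudinal study each subject is measured several times, and the measurements on one subject are correlated. The quantile regression estimator of \citet{KB1978} remains consistent if this correlation is ignored, although it may be inefficient. \citet{Jung1996} weighted the residual signs by their inverse covariance matrix, in the spirit of \citet{LZ1986}. \citet{FW2012} brought the induced smoothing of \citet{BW2005} to longitudinal quantile regression. \citet{LF2013} combined Jung's equations, a general stationary correlation matrix and induced smoothing. Their main result is that the unsmoothed and smoothed estimators are $\sqrt m$-consistent and have the same normal limit.

Under working independence, a result of this kind has a short proof by convexity \citep{Pollard1991,HP1993}. The weights destroy the convexity, and one must control a discontinuous random function at a random point whose distance from the truth is not known in advance. \citet{Huber1967} did so by cutting a neighborhood of the truth into concentric shells and each shell into small cubes. \citet{Bickel1975} combined a finite grid with monotonicity, on neighborhoods of radius $O(m^{-1/2})$; the rate must then be obtained separately. \citet{PP1989} and \citet{HS1996} gave general theorems resting on entropy bounds or chaining. The usual route today is to verify a Donsker condition and apply Lemma 19.24 of \citet{vdV1998}.

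Lu and Fan import two uniform results, a law of large numbers from \citet{Pollard1990} and an oscillation lemma from \citet{Jung1996}. They then treat smoothing by separate calculations of a bias, a variance and a Jacobian. Their uniform law is asserted with the rate $o(m^{-1/2})$, which contradicts the central limit theorem at the true parameter, so that step also needs repair.

In this paper we replace all of these steps by one lemma, proved from a variance bound, Fubini's theorem and Markov's inequality. Several ingredients are classical. The normalization $m^{-1/2}+\|\beta-\beta_\tau\|$, and the way it yields the rate and the limit together, are Huber's. Shifting the thresholds of indicators to exploit monotonicity is standard for weighted empirical processes \citep{Bickel1975,Koul2002}. On the real line, the persistence of a gap between two distribution functions underlies the comparison of the Kolmogorov and Cram\'er--von Mises distances \citep{CB1968}. Integrating a linear expansion against the Gaussian kernel is familiar in induced smoothing \citep{BW2005,JS2009}. Our contribution is to use persistence on a cone in $p+1$ dimensions, inside an integral weighted so that the scale cancels. This removes both the shells and the grids.

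Section \ref{sec2} describes the model and the estimators, and Section \ref{sec3} states the results. Section \ref{sec4} gives two examples which explain how the regularity conditions have to be read, and Section \ref{sec5} concludes. The conditions and all proofs are in the Appendix.

\section{Quantile regression model and estimating equations}
\label{sec2}

Subject $i=1,\dots,m$ has responses $y_i=(y_{i1},\dots,y_{in_i})^T$ and a design matrix $X_i$ with rows $x_{ij}^T$, where $x_{ij}\in\mathbb R^p$. The covariates are treated as fixed. Subjects are independent, and the dependence within a subject is arbitrary. We write $\beta_\tau$ for the true parameter and $\beta$ for a generic value. The error $\varepsilon_{ij}=y_{ij}-x_{ij}^T\beta_\tau$ has distribution function $F_{ij}$ and density $f_{ij}$, with $F_{ij}(0)=\tau\in(0,1)$.

Put $\psi_\tau(t)=\tau-I(t<0)$, applied to vectors by coordinates, and $\varGamma_i=\diag[f_{i1}(0),\dots,f_{in_i}(0)]$. The working covariance $\varSigma_i(\rho)$ is the $n_i\times n_i$ matrix with entries $\tau(1-\tau)\rho_{|j-k|}$, where $\rho_0=1$, and it is positive definite. The estimating equation of \citet{LF2013} is
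\begin{equation}\label{eqU}
U(\beta)=\sum_{i=1}^m X_i^T\varGamma_i\varSigma_i^{-1}(\rho)\,\psi_\tau(y_i-X_i\beta)
=\sum_{i,j}h_{ij}\,\psi_\tau(y_{ij}-x_{ij}^T\beta)=0,
\end{equation}
where $h_{ij}$ is the $j$th column of $X_i^T\varGamma_i\varSigma_i^{-1}(\rho)$. Its smoothed version is
\begin{equation}\label{eqS}
\tilde U(\beta)=E_Z\,U(\beta+\varOmega^{1/2}Z)=0,
\end{equation}
where $\varOmega$ is positive definite and $E_Z$ averages over $Z\sim N(0,I_p)$ with the data held fixed.

The step function $U$ need not vanish anywhere. As usual, we therefore call a random sequence $\hat\beta_\tau$ in the parameter set $\mathfrak B$ a \emph{solution} of (\ref{eqU}) if $U(\hat\beta_\tau)=o_p(\sqrt m)$, and likewise for (\ref{eqS}). Exact roots are a special case.

\section{Asymptotic properties}
\label{sec3}

The limit law involves the matrices
\begin{align*}
G&=\lim_{m\to\infty}\frac1m\sum_{i=1}^m X_i^T\varGamma_i\varSigma_i^{-1}(\rho)\varGamma_iX_i,\\
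V&=\lim_{m\to\infty}\frac1m\sum_{i=1}^m X_i^T\varGamma_i\varSigma_i^{-1}(\rho)\cov\{\psi_\tau(y_i-X_i\beta_\tau)\}\varSigma_i^{-1}(\rho)\varGamma_iX_i .
\end{align*}
The three statements below carry the same numbers as their counterparts in \citet{LF2013}, as do conditions A1--A5 in the Appendix.

\begin{theorem}\label{thm1}
Assume A1--A5. Equation (\ref{eqU}) has a solution, for instance a minimizer of $\|U\|$ over $\mathfrak B$. Every solution $\hat\beta_\tau$ is $\sqrt m$-consistent, and
\begin{equation}\label{limit}
\sqrt m(\hat\beta_\tau-\beta_\tau)=G^{-1}\frac{U(\beta_\tau)}{\sqrt m}+o_p(1)\ \xrightarrow{d}\ N\bigl(0,\,G^{-1}V\{G^{-1}\}^T\bigr).
\end{equation}
Under A1--A3 alone, a consistent solution exists and every consistent solution satisfies (\ref{limit}).
\end{theorem}

\begin{lemma}\label{lem1}
Assume A1--A4. For every fixed $c\ge0$,
\[
\sup_{\|\beta-\beta_\tau\|\le c/\sqrt m}\ \frac1{\sqrt m}\,\|\tilde U(\beta)-U(\beta)\|=o_p(1).
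\]
\end{lemma}

\begin{theorem}\label{thm2}
Assume A1--A5. With probability tending to one, (\ref{eqS}) has an exact root in $\mathfrak B$. Every solution $\tilde\beta_\tau$ of (\ref{eqS}) is $\sqrt m$-consistent and satisfies (\ref{limit}) in place of $\hat\beta_\tau$. Under A1--A4 alone, a consistent solution exists and every consistent solution satisfies (\ref{limit}).
\end{theorem}

In particular, the two estimators differ by $o_p(m^{-1/2})$. The matrix $\varOmega$ may depend on the data, as it does in the Newton--Raphson algorithm of Lu and Fan. Remark \ref{remW} in the Appendix shows that $\varSigma_i(\rho)$ may be estimated too.

\section{Two examples}
\label{sec4}

Two of the original conditions admit more than one reading. The examples here show that the weakest readings make the original statement false. They play no part in the proofs.

The first condition is worded in terms of bounds on $f_{ij}$ and $f'_{ij}$ at zero, but Lu and Fan apply these bounds on the whole line when proving their Lemma 3.1 and Theorem 3.2. Our A1 asks for no more than they use. Bounds at a single point cannot suffice. Take $p=1$, $x_{ij}=1$ and independent, identically distributed errors, so that the estimator is a sample quantile. Redistribute the mass of $f_{ij}$ within $(-2^{-i},0)$ and within $(0,2^{-i})$ so as to double $f_{ij}(0)$. By the Borel--Cantelli lemma this moves only finitely many observations. The limit law is unchanged, whereas the asserted variance is divided by four.

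The fifth condition asks that $-\partial\tilde U/\partial\beta$ be positive definite, without saying where. We read it on $\mathfrak B$. If it is imposed only at $\beta_\tau$, distant roots can occur. Take $p=1$, $n_i=2$, $x_{ij}=1$, $\tau=1/2$, $\beta_\tau=0$, $\mathfrak B=[-8,8]$ and $\varOmega=1/m$. With probability $1/20$ let $(\varepsilon_{i1},\varepsilon_{i2})=(\xi,4\xi)$, where $\xi$ has median zero and a smooth bounded density with nonzero value and slope at zero. Otherwise let it be
\[
(5,6),\ (-5,-6),\ (-1,2),\ (5,-6)\quad\text{with probabilities}\quad \tfrac7{20},\ \tfrac7{20},\ \tfrac18,\ \tfrac18,
\]
plus independent noise with a smooth density supported in $[-1/4,1/4]^2$. Both medians are zero, the signs have correlation $\rho_1=1/2$, and $f_{i1}(0)=4f_{i2}(0)$. Hence $(h_{i1},h_{i2})$ is a positive multiple of $(7,-2)$. With $\phi$ the standard normal density, $-\tilde U'(0)$ is a positive multiple of $\sum_i\{7\phi(\sqrt m\varepsilon_{i1})-2\phi(\sqrt m\varepsilon_{i2})\}$, which is positive because $|\varepsilon_{i1}|\le|\varepsilon_{i2}|$. However, for $\beta>0$ the function $-EU(\beta)/m$ is a fixed positive multiple of
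\[
7P(0<\varepsilon_{i1}<\beta)-2P(0<\varepsilon_{i2}<\beta).
\]
This is at most $7/40-1/4<0$ at $\beta=3$ and at least $133/40-1>0$ at $\beta=7$. So $U$ and $\tilde U$ change sign on $[3,7]$ with probability tending to one. Since $U$ has bounded jumps and $\tilde U$ is continuous, both equations have solutions in $[3,7]$. Under this reading the theorems can only concern consistent solutions, and that case is covered by their last sentences.

\section{Conclusion}
\label{sec5}

The limit theory of the weighted quantile regression estimator reduces to the expectation of one integral and the central limit theorem. The bound so obtained holds on the whole of $\mathbb R^p$, so the smoothed estimator is handled by averaging it. Condition A5 serves only to exclude distant roots. Apart from the central limit theorem, independence between subjects enters only through a variance bound, which may make the method useful for dependent clusters.

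\section*{Appendix}

We list the parts of the conditions of \citet{LF2013} that are needed, read as explained in Section \ref{sec4}, and then prove the results of Section \ref{sec3}.

\begin{enumerate}
\item[A1.] The dimension $p$ is fixed and the $n_i$ are bounded. The densities $f_{ij}$ are uniformly bounded, and have uniformly bounded derivatives on a fixed neighborhood of $0$.
\item[A2.] The set $\mathfrak B$ is bounded and convex, and contains $\beta_\tau$ in its interior.
\item[A3.] The $x_{ij}$ are uniformly bounded. The limits $G$ and $V$ exist and $G$ is positive definite, as the formula for the limit law presupposes.
\item[A4.] The positive definite matrix $\varOmega$, possibly random, is $O_p(1/m)$.
\item[A5.] With probability tending to one, $-e^T\{\partial\tilde U(\beta)/\partial\beta\}e\ge0$ for all $\beta\in\mathfrak B$ and $e\in\mathbb R^p$.
\end{enumerate}

Only finitely many different matrices $\varSigma_i(\rho)$ occur, so the $h_{ij}$ are uniformly bounded. The letter $C$ denotes positive constants free of $m$, and no $o_p$ term depends on the variable $b$. Put
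\begin{gather*}
u(b)=\frac1mU(\beta_\tau+b),\qquad \tilde u(b)=\frac1m\tilde U(\beta_\tau+b),\\
\bar u(b)=Eu(b)=-\frac1m\sum_{i,j}h_{ij}\{F_{ij}(x_{ij}^Tb)-\tau\},
\end{gather*}
and write $\omega(z)=m^{-1/2}+\|z\|$ for a vector $z$ of any dimension. The subjects contribute independent, bounded, centered terms to $U(\beta_\tau)$, so Lindeberg's theorem gives
\begin{equation}\label{clt}
\sqrt m\,u(0)\xrightarrow{d}N(0,V).
\end{equation}

\begin{lemmaA}
Under A1, for any uniformly bounded nonrandom vectors $x_{ij}$ and $h_{ij}$,
\[
\eta_m:=\sup_{b\in\mathbb R^p}\frac{\|u(b)-u(0)-\bar u(b)\|}{\omega(b)}=o_p(1).
\]
\end{lemmaA}

\begin{proof}
Fix a coordinate, and let $w_{ij}$ be that coordinate of $h_{ij}$. For $z=(b,s)\in\mathbb R^{p+1}$ define
\[
S(z)=\frac1m\sum_{i,j}w_{ij}\bigl\{I(\varepsilon_{ij}<x_{ij}^Tb+s\sgn w_{ij})-I(\varepsilon_{ij}<0)\bigr\},\qquad R(z)=S(z)-ES(z).
\]
The chosen coordinate of $u(b)-u(0)-\bar u(b)$ is $-R(b,0)$, so it is enough to show that $\sup_z|R(z)|/\omega(z)=o_p(1)$. We use three facts.
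\begin{enumerate}
\item[(i)] $S(z+v)\ge S(z)$ for all $v$ in the cone $K=\{(b,s):s\ge\|b\|\sup_{i,j}\|x_{ij}\|\}$. Indeed, adding $v$ moves each threshold in the direction of the sign of its weight.
\item[(ii)] $ES$ is Lipschitz with a constant $L>0$ free of $m$, because the densities are bounded.
\item[(iii)] $E\{R(z)^2\}\le C\|z\|/m$. Indeed, subjects are independent, and the contribution of each to $mS(z)$ is bounded and is nonzero with probability at most $C\|z\|$.
\end{enumerate}
Consider the random variable
\[
J=\int_{\mathbb R^{p+1}}\frac{R(z)^2}{\omega(z)^{p+3}}\,dz .
\]
By Fubini's theorem, (iii) and the substitution $z=t/\sqrt m$,
\[
EJ\le\frac Cm\int_{\mathbb R^{p+1}}\frac{dz}{\omega(z)^{p+2}}
=\frac C{\sqrt m}\int_{\mathbb R^{p+1}}\frac{dt}{(1+\|t\|)^{p+2}}\longrightarrow0 .
\]

Now fix $\delta\in(0,1]$, and suppose that $|R(z)|\ge2L\delta r$ at some point $z$, where $r=\omega(z)$. Let $v\in K$ with $\|v\|\le\delta r$. By (i) and (ii),
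\begin{align*}
R(z+v)&\ge R(z)-L\|v\|\ge L\delta r &&\text{if } R(z)>0,\\
R(z-v)&\le R(z)+L\|v\|\le -L\delta r &&\text{if } R(z)<0.
\end{align*}
In either case $|R|\ge L\delta r$ on a sector of volume $\kappa(\delta r)^{p+1}$, where $\kappa>0$ is the volume of the part of $K$ in the unit ball. On this sector $\omega\le2r$. Hence
\[
J\ge\kappa(\delta r)^{p+1}\,\frac{(L\delta r)^2}{(2r)^{p+3}}=\kappa L^2(\delta/2)^{p+3}.
\]
The right side depends on neither $z$ nor $m$. By Markov's inequality, the probability that such a point $z$ exists tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
\emph{Expansion.} We have $|F_{ij}(t)-\tau-f_{ij}(0)t|\le Ct^2$ for all $t$, by Taylor's formula near $0$ and by the boundedness of $F_{ij}$ and $f_{ij}(0)$ elsewhere. Also $m^{-1}\sum_{i,j}h_{ij}f_{ij}(0)x_{ij}^T\to G$. Lemma A therefore gives
\begin{equation}\label{lin}
\|u(b)-u(0)+Gb\|\le o_p(1)\,\omega(b)+C\|b\|^2\qquad\text{for all }b\in\mathbb R^p .
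\end{equation}

\emph{Existence.} By (\ref{clt}) and (\ref{lin}), the point $b_0=G^{-1}u(0)$ is $O_p(m^{-1/2})$ and has $u(b_0)=o_p(m^{-1/2})$. By A2, $\beta_\tau+b_0\in\mathfrak B$ with probability tending to one. Thus a consistent solution exists. A minimizer of $\|U\|$ over $\mathfrak B$, which exists because $U$ takes finitely many values, is then also a solution.

\emph{Rate and limit.} Let $\hat\beta_\tau=\beta_\tau+\hat b$ be a consistent solution. Since $u(\hat b)=o_p(m^{-1/2})$ and $\|\hat b\|^2=o_p(1)\|\hat b\|$, inequality (\ref{lin}) yields
\[
\|\hat b-b_0\|\le o_p(1)\,(m^{-1/2}+\|\hat b\|)\le o_p(m^{-1/2})+o_p(1)\,\|\hat b-b_0\|.
\]
So $\hat b-b_0=o_p(m^{-1/2})$, and (\ref{limit}) follows from (\ref{clt}). Only A1--A3 have been used so far.

\emph{Smoothing.} Let $\zeta=\varOmega^{1/2}Z$ and $\sigma^2=E_Z\|\zeta\|^2=\operatorname{tr}\varOmega$, which is $O_p(1/m)$ by A4. Apply (\ref{lin}) at $b+\zeta$ and average over $Z$. As $E_Z\zeta=0$, the right side grows by at most $o_p(1)\sigma+C\sigma^2=o_p(m^{-1/2})$. Since $\omega\ge m^{-1/2}$, we get
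\begin{equation}\label{linS}
\|\tilde u(b)-u(0)+Gb\|\le o_p(1)\,\omega(b)+C\|b\|^2\qquad\text{for all }b\in\mathbb R^p .
\end{equation}
Next, $\bar u$ is Lipschitz uniformly in $m$, so $\|u(b+\zeta)-u(b)\|\le C\|\zeta\|+\eta_m\{2\omega(b)+\|\zeta\|\}$. Averaging again and using the boundedness of $\mathfrak B$,
\begin{equation}\label{close}
\sup_{b:\ \beta_\tau+b\in\mathfrak B}\|\tilde u(b)-u(b)\|=o_p(1).
\end{equation}

\emph{Consistency.} Let $\beta_\tau+\hat b$ be any solution. Then $\tilde u(\hat b)=o_p(1)$ by (\ref{close}). Let $\lambda>0$ be the least eigenvalue of $G$, and fix $0<r\le\lambda/(2C)$ with $C$ as in (\ref{linS}). Consider the event that $\|\hat b\|>r$ and the inequality in A5 holds, and put $e=\hat b/\|\hat b\|$. Since $\mathfrak B$ is convex, $t\mapsto-e^T\tilde u(te)$ is nondecreasing on $[0,\|\hat b\|]$. By (\ref{linS}) and (\ref{clt}),
\[
\|\tilde u(\hat b)\|\ge-e^T\tilde u(\hat b)\ge-e^T\tilde u(re)\ge\lambda r-Cr^2-o_p(1)\ge\lambda r/2-o_p(1).
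\]
The left side is $o_p(1)$, so $P(\|\hat b\|>r)\to0$. Every solution is therefore consistent, and satisfies (\ref{limit}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem1}]
For $\|b\|\le c/\sqrt m$ the right sides of (\ref{lin}) and (\ref{linS}) are uniformly $o_p(m^{-1/2})$. The triangle inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
By (\ref{linS}) and (\ref{clt}), the continuous map $b\mapsto b+G^{-1}\tilde u(b)$ is uniformly $o_p(m^{-1/4})$ on the ball $\|b\|\le m^{-1/4}$. With probability tending to one it maps this ball into itself, and Brouwer's fixed point theorem gives a zero of $\tilde u$ there. By A2 this provides an exact root in $\mathfrak B$ and a consistent solution.

For any consistent solution, the step \emph{Rate and limit} applies with (\ref{linS}) in place of (\ref{lin}). Under A5 every solution is consistent, because the step \emph{Consistency} used only that $\beta_\tau+\hat b\in\mathfrak B$ and $\tilde u(\hat b)=o_p(1)$.
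\end{proof}

\begin{remark}[Estimated working covariance]\label{remW}
Replace $\varSigma_i(\rho)$ by a random matrix $\hat\varSigma_i$ that depends on $i$ only through $n_i$ and satisfies $\max_i\|\hat\varSigma_i-\varSigma_i(\rho)\|=o_p(1)$, and call the resulting function $\hat u$. Then $\hat u-u$ is a linear combination, with $o_p(1)$ coefficients, of the boundedly many functions
\[
u_{njk}(b)=\frac1m\sum_{i:\,n_i=n}x_{ik}f_{ik}(0)\,\psi_\tau(\varepsilon_{ij}-x_{ij}^Tb).
\]
Each has the form of $u$, with $u_{njk}(0)=O_p(m^{-1/2})$ and $\|Eu_{njk}(b)\|\le C\|b\|$. Lemma A gives $\sup_b\|u_{njk}(b)\|/\omega(b)=O_p(1)$, and hence $\sup_b\|\hat u(b)-u(0)-\bar u(b)\|/\omega(b)=o_p(1)$. This is the only use made of Lemma A above, so all three results hold with the estimated matrices, A5 being imposed on the smoothed function actually used.
\end{remark}

\begin{remark}[Densities bounded only near zero]
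If the densities are uniformly bounded only on some interval $[-a,a]$, truncate the thresholds $x_{ij}^Tb+s\sgn w_{ij}$ to that interval in the definition of $S$. Facts (i)--(iii) still hold, so Lemma A and (\ref{lin}) hold on a fixed ball about $0$. Outside that ball (\ref{lin}) holds with a larger $C$, because $u$ is bounded. The global bound on the densities is thus needed only for (\ref{close}), that is, to exclude distant solutions of the unsmoothed equation.
\end{remark}

\end{document}
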